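# Asymptotically Efficient Actor-Critic for Risk-Sensitive and Robust Adversarial RL in the Linear-Quadratic Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe decision making calls for policies that tolerate both noise and adversarial perturbation. With linear dynamics and quadratic cost (LQ), risk-sensitive reinforcement learning (RSRL) and robust adversarial reinforcement learning (RARL) both reduce to an ergodic zero-sum game. The nested natural actor-critic of Y. Zhang, Yang and Wang (2021) reaches average stationarity $\varepsilon$ in this game after $\widetilde O(\varepsilon^{-12})$ transitions. We give a single-loop, projection-free natural actor-critic whose last iterate is within distance $\varepsilon$ of the Nash equilibrium after $\widetilde O(\varepsilon^{-2})$ transitions. After $T$ transitions, its averaged iterate has mean squared error matrix $(\mathcal V+o(1))/T$ for an explicit $\mathcal V$. We prove that $\mathcal V$ is the local minimax bound among all algorithms that excite the system no more than ours, including model-based ones. The key step is a critic that forms temporal differences from pairs of distant transitions. For RSRL, the method needs neither the noise covariance nor a simulated adversary.

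## 1 Introduction

A reinforcement learning agent that controls a physical system must guard against rare and costly outcomes. RSRL does so by passing the cumulative cost through an exponential utility. RARL (Pinto et al., 2017) does so by training against an opponent. In the LQ setting, both lead to a zero-sum game (Jacobson, 1973), and the task is to learn its Nash equilibrium (NE) from data.

Y. Zhang et al. (2021) address this task with a nested natural actor-critic (NENAC). Their main theorem (Theorems 5.3 and B.1) bounds the average norm of a projected gradient by $\varepsilon$. It uses order $\varepsilon^{-2}$ outer iterations of $\widetilde O(\varepsilon^{-10})$ transitions each. It requires the margin condition $Q-L^{*\top}SL^*\succ0$, a projection weighted by an unknown covariance, and a stabilizing reply to every feasible adversary. For RSRL, it also requires the noise covariance.

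We ask how many transitions an actor-critic really needs, including the leading constant. There is a known obstacle. Even with one player, least-squares temporal-difference (TD) learning can be worse than model-based estimation by a factor of the state dimension (Tu and Recht, 2019). We avoid this loss by imposing the Bellman equation on the *bilinear* form of the value function, evaluated at two different transitions.

**Main Contribution.** We prove three results.

1. The last iterate is within $\varepsilon$ of the NE after $\widetilde O(\varepsilon^{-2})$ transitions and $O(\log(1/\varepsilon))$ policy updates (Theorem 4.1). There is no margin condition and no projection. Given one stabilizing gain, a single trajectory suffices. Given restarts during a warm-up, no stabilizing gain is needed. All constants are polynomial in the problem parameters.
2. The averaged iterate has mean squared error matrix $(\mathcal V+o(1))/T$ (Theorem 4.2). Pairing each transition with only $w$ others adds $O(1/w)$ to $\mathcal V$.
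3. No algorithm with the same excitation improves on $\mathcal V$, in any quadratic loss or in the duality gap (Theorem 4.3 and Corollary 4.4).

**Related Work.** K. Zhang et al. (2019) and Bu et al. (2019) analyze nested policy gradient for LQ games with exact gradients. For finite horizons, K. Zhang et al. (2021) give zeroth-order sample bounds, which Wu et al. (2025) improve to $\widetilde O(\varepsilon^{-2})$ for accuracy $\varepsilon$ in *cost*. On that scale our bound is $O(\varepsilon^{-1})$. Cui et al. (2022) study the robustness of dual-loop policy iteration, and Wang et al. (2026) study model-based online learning.

The recursion closest to ours is that of D. Lee (2026), a damped relative of the value iteration of Al-Tamimi et al. (2007). For a known model, Lee proves linear convergence from a zero critic, without a stabilizing gain, when the actors are faster than the critic. That paper leaves sampling errors open. We use the same ordering of stepsizes and a similar upper barrier. Our lower comparison, Lemma C.1(i), is different and gives polynomial constants.

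For the single-player regulator, Zhou and Lu (2023) and Ju et al. (2022) obtain $\widetilde O(\varepsilon^{-1})$ sample bounds in cost. Cheikhi and Russo (2024) trace the inefficiency of least-squares TD to structure that the value representation discards. Wagenmaker et al. (2021) show that certainty equivalence with designed inputs is instance-optimal up to constant factors, and B. Lee et al. (2023) derive lower bounds from the van Trees inequality. One expects certainty equivalence to attain $\mathcal V$ too. To our knowledge, no TD-based actor-critic was known to do so, even with one player.

Cross terms between transitions appear in the noise-free Q-learning method of Lopez et al. (2023). Our critic is an incomplete U-statistic (Blom, 1976), which we analyze by the decomposition of Hoeffding (1948). The averaging argument follows Polyak and Juditsky (1992).

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\operatorname{sym}X=(X+X^\top)/2$, and $(X;Y)$ for vertical stacking. In covariances and derivatives, matrices are treated as vectors under the Frobenius inner product. We set $\|X\|_{\mathcal W}^2=\operatorname{vec}(X)^\top\mathcal W\operatorname{vec}(X)$.

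A *constant* is a positive number that, together with its reciprocal, is bounded by a universal polynomial in the quantity $\kappa$ of §4. The symbols $O(\cdot)$ and $\lesssim$ hide constants.

## 2 Background

We first describe the two learning problems and then the game that underlies them.

### 2.1 RSRL and RARL

The state $x_t\in\mathbb R^d$ starts from $N(0,\Sigma_0)$ and follows
$$x_{t+1}=Ax_t+Bu_t+Cv_t+e_t,$$
where the $e_t\sim N(0,\Psi)$ are independent. The stage cost is $x^\top Qx+u^\top Ru-v^\top Sv$, and $Q,R,S,\Psi\succ0$.

In RARL, the agent chooses $u$ to minimize the average cost and the adversary chooses $v$ to maximize it. In RSRL, $v_t=0$ and the agent minimizes
$$\limsup_{n\to\infty}\frac1{\theta n}\log\mathbb E\exp\Big(\theta\sum_{t<n}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)\Big)$$
for a given $\theta>0$. The optimal gain is the agent's equilibrium gain in the game with $C=I$ and $S=(2\theta\Psi)^{-1}$ (Jacobson, 1973).

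Put $a=(u;v)\in\mathbb R^m$, $z=(x;a)$, $\Theta=(A,B,C)$ and $M=\operatorname{diag}(Q,R,-S)$. We treat two sampling models together.

- **Real adversary.** Both players act, $S$ is known, and $C$ is unknown. We set $\zeta=z$ and $\Theta_1=\Theta$.
- **Hypothetical adversary.** Only the agent acts, and $C$ is known. The matrix $S$ is either known (RARL with a designed adversary) or equal to $(2\theta\Psi)^{-1}$ (RSRL). We set $\zeta=(x;u)$ and $\Theta_1=(A,B)$.

In both models, $x_{t+1}=\Theta_1\zeta_t+e_t$ and the unknown parameter is $\vartheta=(\Theta_1,\Psi)$. We call $\zeta_t$ the *played vector*. For matrices indexed by $z$, block $1$ refers to $\zeta$ and block $2$ to the remaining coordinates, if any.

We take $M_{11}$ as known. If only the costs $\zeta_t^\top M_{11}\zeta_t$ are observed, then $(d+m)^2$ of them determine $M_{11}$ almost surely under Gaussian exploration.

### 2.2 Zero-Sum LQ Game

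A gain $G=(K;L)$ prescribes $a=-Gx$. Let $\Phi_G=(I;-G)$ and $A_G=\Theta\Phi_G$. We call $G$ *stable* if $A_G$ has spectral radius less than one. Its ergodic cost is then $J(G)=\operatorname{Tr}(\Phi_G^\top M\Phi_G\Sigma_G)$, where $\Sigma_G=\Psi+A_G\Sigma_GA_G^\top$.

For a symmetric $\Lambda$ with $\Lambda_{uu}\succ0\succ\Lambda_{vv}$, define
$$g(\Lambda)=\Lambda_{aa}^{-1}\Lambda_{ax},\qquad \operatorname{val}(\Lambda)=\Lambda_{xx}-\Lambda_{xa}g(\Lambda).$$
Completing the square gives $x^\top\operatorname{val}(\Lambda)x=\min_u\max_vz^\top\Lambda z$ and
$$\Phi_G^\top\Lambda\Phi_G=\operatorname{val}(\Lambda)+(G-g(\Lambda))^\top\Lambda_{aa}(G-g(\Lambda)).\tag{2.1}$$
Let $\mathcal B(P)=M+\Theta^\top P\Theta$ and $\mathcal R(P)=\operatorname{val}(\mathcal B(P))$. The Riccati equation of the game is $P=\mathcal R(P)$.

**Assumption 2.1.** There is $P^*\succ0$ with $S-C^\top P^*C\succ0$ and $P^*=\mathcal R(P^*)$, such that $G^*=g(\Lambda^*)$ is stable, where $\Lambda^*=\mathcal B(P^*)$.

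This is implied by Assumptions 4.1 and 4.3 of Y. Zhang et al. (2021), and it is strictly weaker. For example, $A=B=C=Q=1$, $R=4$, $S=6$ satisfies it with $P^*=4$, $K^*=3/4$ and $L^*=-1/2$, although $Q-L^{*\top}SL^*=-1/2$.

Write $\Phi_*,A_*,\Sigma_*$ for the matrices at $G^*$, and let $H=\Lambda^*_{aa}$. Taking the trace of (2.1) at $\Lambda^*$ against $\Sigma_G$ gives
$$J(G)-J(G^*)=\operatorname{Tr}\big(\Sigma_G(G-G^*)^\top H(G-G^*)\big).\tag{2.2}$$
Hence $G^*$ is an NE among stable gains. The duality gap is
$$\operatorname{Gap}(K;L)=\sup_{L'}J(K;L')-\inf_{K'}J(K';L),$$
with both extrema over stable pairs. We set it to $+\infty$ unless $(K;L^*)$ and $(K^*;L)$ are both stable.

## 3 Paired Natural Actor-Critic

We now define the PAired Natural Actor-Critic (PANAC). It keeps a symmetric critic $\Lambda$ and a gain $G$. With $P=\Phi_G^\top\Lambda\Phi_G$, the Bellman residual is $\mathcal E=\mathcal B(P)-\Lambda$.

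**Critic.** Take a batch of $b$ transitions $(\zeta_t,x_t')$, $0\le t<b$, where $x'_t$ is the successor state. The *paired TD error* is the scalar
$$\delta_{t,s}=\zeta_t^\top M_{11}\zeta_s+x_t'^\top Px_s'-\zeta_t^\top\Lambda_{11}\zeta_s .$$
For $s=t$, this is the ordinary TD error before the average cost is subtracted.

Fix a lag $\ell$ and a window $w\ge1$. Let $\langle\cdot\rangle$ denote the average over pairs with $2\ell+w\le t<b$ and $\ell\le t-s<\ell+w$. For a function of $t$ alone, this is a plain average of $b'=b-2\ell-w$ terms. With $\widehat\Gamma=\langle\zeta_t\zeta_t^\top\rangle$, set
$$\widehat{\mathcal E}_{11}=\widehat\Gamma^{-1}\operatorname{sym}\langle\delta_{t,s}\,\zeta_t\zeta_s^\top\rangle\,\widehat\Gamma^{-1}.\tag{3.1}$$
With a real adversary, this is the whole estimate. With a hypothetical adversary, we complete it by
$$\widehat{\mathcal E}_{21}=\widehat{\mathcal E}_{12}^\top=\big\langle(C^\top Px_t'-\Lambda_{21}\zeta_t)\zeta_t^\top\big\rangle\widehat\Gamma^{-1},\qquad \widehat{\mathcal E}_{22}=-\widehat S+C^\top PC-\Lambda_{22}.\tag{3.2}$$
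Here $\widehat S=S$ if $S$ is known. Otherwise $\widehat S=(2\theta\widehat\Psi)^{-1}$, where
$$\widehat\Psi=\langle x_t'x_t'^\top\rangle-\langle x_t'\zeta_t^\top\rangle\widehat\Gamma^{-1}\langle\zeta_tx_t'^\top\rangle.$$

**Sampling.** The acting players follow a linear behavior gain and add independent $N(0,\Omega)$ noise, with $\Omega\succ0$ fixed. From iteration $k_0$ on, they follow their current gains along one trajectory. The first $k_0$ iterations use either of two warm-ups.

- *Single trajectory.* The behavior gain is a given stable $G^{\rm s}$, with $L^{\rm s}=0$ if the adversary is hypothetical. The system is never restarted.
- *Restarts.* Each transition in a batch is the second transition of a fresh episode played with gain zero. One last restart occurs at iteration $k_0$.

> **Algorithm 1 (PANAC).**
>
> **Input:** stepsizes $\alpha,\beta$ and integers $N,k_0,b,\ell,w$. Let $T=(N+k_0)b$.
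>
> **Initialization:** $\Lambda_0=M$ and $G_0=0$. If $S$ is unknown, use in $\Lambda_0$ the estimate $\widehat S$ from the first batch.
>
> **For** $k=0,\dots,N-1$:
>
> 1. Collect a batch and compute $\widehat{\mathcal E}_k$ from (3.1)–(3.2) at $(\Lambda_k,G_k)$.
> 2. *Critic step:* $\Lambda_{k+1}=\Lambda_k+\alpha\widehat{\mathcal E}_k$.
> 3. *Actor step:* $G_{k+1}=G_k-\beta I_\pm(\Lambda_{k+1,aa}G_k-\Lambda_{k+1,ax})$, where $I_\pm=\operatorname{diag}(I,-I)$.
>
> **Output:** $G_N$ and $\overline G=(N-k_0)^{-1}\sum_{k=k_0}^{N-1}G_k$.
>
> **Safeguard:** stop and output $0$ if a required inverse does not exist, or if an iterate or the next played vector has norm above $T$.

The algorithm uses at most $T$ transitions. Its actor directions are the natural gradient directions of NENAC, applied simultaneously.

Like NENAC, it carries only a critic and a gain between iterations, and it solves no Lyapunov or Riccati equation. This is the sense in which it is model-free. When $C=I$, the exact critic of either method determines $(A,B)$.

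## 4 Main Results

For stable $G$, let $W_G=\sum_{j\ge0}(A_G^\top)^jA_G^j$, and write $W=W_{G^*}$. Let $\kappa$ be the maximum of $d+m$ and the norms of
$$\Theta,\ M,\ P^*,\ W,\ \Sigma_0,\ \Psi^{\pm1},\ \Omega^{\pm1},\ Q^{-1},\ R^{-1},\ (S-C^\top P^*C)^{-1}.$$
For the single-trajectory warm-up, include also the norms of $G^{\rm s}$ and $W_{G^{\rm s}}$. Set $\epsilon_b=b^{-1/2}\log^2T$. All results hold for both sampling models and both warm-ups.

**Theorem 4.1 (Global Last-Iterate Convergence).** Under Assumption 2.1, there is a constant $c_0$ with the following property. Suppose that
$$\beta\le\frac1{c_0},\quad \alpha\le\frac\beta{c_0},\quad \ell\ge c_0\log T,\quad \frac N2\ge k_0\ge\frac{c_0\log T}{\alpha},\quad b\ge c_0(\ell+w)\log^4T.\tag{4.1}$$
Then, with probability at least $1-T^{-10}$, the safeguard is never triggered and
$$\|G_k-G^*\|+\|\Lambda_k-\Lambda^*\|\lesssim\Big(1-\frac{\alpha}{4\kappa}\Big)^k+\epsilon_b\qquad\text{for all }k\le N.$$

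*Proof.* The argument is in §A.1. □

Take constant stepsizes, $w=1$, and $\ell$ and $N=2k_0$ of order $\log T$. Then $\|G_N-G^*\|\le\varepsilon$ after $T=O(\varepsilon^{-2}\log^5(1/\varepsilon))$ transitions.

We next identify the leading constant. The equilibrium is locally a smooth function of $\vartheta$ (§A.2). Let $\mathcal D$ be its derivative. Let $\mathcal I(\Gamma)$ be the Fisher information about $\vartheta$ in one transition with $\mathbb E\zeta\zeta^\top=\Gamma$. It is block diagonal, with the block $\Gamma\otimes\Psi^{-1}$ for $\Theta_1$ and the quadratic form $X\mapsto\frac12\operatorname{Tr}(\Psi^{-1}X\Psi^{-1}X)$ for $\Psi$. Define
$$\mathcal V(\Gamma)=\mathcal D\,\mathcal I(\Gamma)^{-1}\mathcal D^\top.$$

The *design* of an algorithm that uses at most $T$ transitions is $\Gamma_T(\vartheta)=T^{-1}\mathbb E_\vartheta\sum_t\zeta_t\zeta_t^\top$. Let $\Gamma_*$ be the stationary covariance of $\zeta_t$ when the acting players use their equilibrium gains with exploration covariance $\Omega$.

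**Theorem 4.2 (Efficiency).** In the setting of Theorem 4.1, suppose also that $b=N^2$ and $k_0+\ell+w\le N^{1/4}$. Then
$$T\,\mathbb E\big[\operatorname{vec}(\overline G-G^*)\operatorname{vec}(\overline G-G^*)^\top\big]=\mathcal V(\Gamma_*)+O\Big(\frac1w+\frac{\log^4T}{T^{1/12}}\Big).$$
Moreover, $\Gamma_T(\vartheta)=\Gamma_*+O(T^{-1/4}\log^2T)$.

*Proof.* The argument is in §A.2. □

No tuning to the instance is needed. The choice
$$b=N^2,\qquad k_0=\ell=w=\lfloor N^{1/4}/3\rfloor,\qquad \alpha=N^{-1/8},\qquad\beta=N^{-1/16}\tag{4.2}$$
satisfies all conditions once $N$ exceeds a constant, and it makes the error term vanish as $T\to\infty$.

Larger inputs reveal more about the system, so a lower bound must limit the design. A family of algorithms indexed by $T$ has *design at most $\Gamma$ at $\vartheta_0$* if the following holds. For each $\tau>0$, there is a neighborhood of $\vartheta_0$ on which $\Gamma_T(\vartheta)\preceq\Gamma+\tau I$ for all large $T$. The algorithms may randomize, fit models, and choose actions, restarts and stopping times adaptively.

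**Theorem 4.3 (Local Minimax Lower Bound).** Let $\vartheta_0$ satisfy Assumption 2.1. Let $\widehat G_T$ be the outputs of any family with design at most $\Gamma\succ0$ at $\vartheta_0$. For every $\mathcal W\succeq0$ and every sufficiently small neighborhood $\mathcal O$ of $\vartheta_0$,
$$\liminf_{T\to\infty}\ \sup_{\vartheta\in\mathcal O}\ T\,\mathbb E_\vartheta\|\widehat G_T-G^*(\vartheta)\|_{\mathcal W}^2\ \ge\ \operatorname{Tr}\big(\mathcal W\mathcal V(\Gamma)\big),$$
where $\mathcal V$ is evaluated at $\vartheta_0$.

*Proof.* The argument is in §A.3. □

Since $\kappa$ is locally bounded, Theorem 4.2 holds uniformly near $\vartheta_0$. Thus PANAC with (4.2) has design at most $\Gamma_*$. As $\mathcal O$ shrinks, it attains the lower bound for all $\mathcal W$ simultaneously.

For the duality gap, define the positive definite matrices
$$H_1=H_{uu}-H_{uv}H_{vv}^{-1}H_{vu},\qquad H_2=H_{vu}H_{uu}^{-1}H_{uv}-H_{vv},\qquad\mathcal W_*=\Sigma_*\otimes\operatorname{diag}(H_1,H_2).$$

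**Corollary 4.4 (Duality Gap).** Under Assumption 2.1 and (4.2),
$$T\,\mathbb E\min\{\operatorname{Gap}(\overline G),1\}\to\operatorname{Tr}\big(\mathcal W_*\mathcal V(\Gamma_*)\big).$$
Theorem 4.3 also holds with the loss $\min\{\operatorname{Gap}(\widehat G_T),1\}$ on the left and $\mathcal W=\mathcal W_*$ on the right.

*Proof.* The argument is in §A.4. □

**Remark 4.5 (Effect of Pairing).** Take a real adversary with $A=0$, identity $Q,\Psi,\Omega$, and $S\succ I$. Suppose that $\widetilde B=(B,C)$ has orthonormal columns. Then $G^*=0$ and $P^*=I$. The map $\mathcal D$ sends a perturbation $X$ of $A$ to $H^{-1}\widetilde B^\top X$, so $\mathcal V\neq0$.

Consider estimating the block $\mathcal E_{ax}$, which drives the actors, at the equilibrium. Let $\Sigma$ be the stationary state covariance under exploration.

- The ordinary TD error is $\delta_{t,t}=2e_t^\top\widetilde Ba_t+\|e_t\|^2$. Regressing it on $(1,z_tz_t^\top)$ has influence function $\frac12(\delta_{t,t}-d)a_tx_t^\top\Sigma^{-1}$. Its mean squared Frobenius norm is $m(m+2+d/2)\operatorname{Tr}\Sigma^{-1}$.
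- For (3.1) with $w\to\infty$, Lemma A.2 gives the influence function $\widetilde B^\top e_tx_t^\top\Sigma^{-1}$. Its mean squared Frobenius norm is $m\operatorname{Tr}\Sigma^{-1}$.

Pairing therefore saves a factor $m+2+d/2$ in this example.

## 5 Conclusion

We have determined the sample cost of learning the equilibrium of an ergodic zero-sum LQ game, including its leading constant at a given design. A single-loop natural actor-critic attains this cost for RARL, and for RSRL with unknown noise covariance. The analysis assumes Gaussian noise. We have not optimized the design or the polynomial factors in the lower-order terms.

## A Proof of the Main Results

Hidden constants never depend on $c_0$ or on the inputs of Algorithm 1. We choose $c_0$ last. Put $\lambda=1/(2\kappa)$ and $r=1-\alpha\lambda/2$, so that
$$A_*^\top WA_*=W-I\preceq(1-2\lambda)W.\tag{A.1}$$
Write $P_k=\Phi_{G_k}^\top\Lambda_k\Phi_{G_k}$ and $\mathcal E_k=\mathcal B(P_k)-\Lambda_k$.

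We use three lemmas. The first is deterministic and shows that the iteration tolerates critic errors.

**Lemma A.1 (Stability under Perturbation).** Let $\epsilon$, $\beta$ and $\alpha/\beta$ be below a sufficiently small constant. Suppose that $\Lambda_0$ is block diagonal, $\|\Lambda_0-M\|\le\epsilon$, and $\|\widehat{\mathcal E}_j-\mathcal E_j\|\le\epsilon$ for all $j<k$. Then
$$\|\Lambda_k-\Lambda^*\|+\|G_k-G^*\|\lesssim r^k+\epsilon.$$

*Proof.* The argument is in §C.1. □

The second lemma describes the critic on stationary data. Let $\mathcal B'_P$ be the derivative of $\mathcal B(P)$ with respect to $\vartheta$ at fixed $P$. In RSRL it includes the dependence of $S$ on $\Psi$.

**Lemma A.2 (Expansion of the Critic).** Let $y_t=(\zeta_t;e_t)$ be a centered stationary Gaussian sequence, with $e_t\sim N(0,\Psi)$ independent of $(\zeta_t,y_{t-1},y_{t-2},\dots)$. Let $\Gamma=\operatorname{Cov}(\zeta_t)$. Assume that $\|\Gamma^{-1}\|\lesssim1$ and $\|\operatorname{Cov}(y_t,y_s)\|\lesssim\rho^{|t-s|}$, where $(1-\rho)^{-1}\lesssim1$.

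Fix $\Lambda$ and $P$ of norm $O(1)$, let $x'_t=\Theta_1\zeta_t+e_t$, and define
$$\Xi=(\Xi_\Theta,\Xi_\Psi)=\big\langle(e_t\zeta_t^\top\Gamma^{-1},\ e_te_t^\top-\Psi)\big\rangle.$$
Under (4.1), there is a centered matrix $U$, whose entries are polynomials of degree at most four in the $y_t$, with the following properties.

(a) We have $\mathbb E\,\Xi=0$, $\operatorname{Cov}(\Xi)=\mathcal I(\Gamma)^{-1}/b'$, $\mathbb E\|U\|^2\lesssim1/(bw)$ and $\|\operatorname{Cov}(\Xi,U)\|\le T^{-3}$.

(b) With probability at least $1-T^{-12}$, we have $\max_{t<b}\|y_t\|\lesssim\log T$, each of $\Xi$, $U$, $\widehat\Gamma-\Gamma$ and $\widehat S-S$ is $O(\epsilon_b)$, and
$$\widehat{\mathcal E}=\mathcal E+\mathcal B_P'[\Xi]+U+O\big(\epsilon_b\|\mathcal E\|+\sqrt{\ell+w}\,\epsilon_b^2\big).\tag{A.2}$$
On this event, the same estimates hold, with the same $\Xi$ and $U$, if each data vector $\zeta_t$ with $t\ge\ell$ is moved by at most $T^{-3}$ and $x_t'$ is changed accordingly.

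*Proof.* The argument is in §B. □

The third lemma relates the duality gap to a quadratic loss.

**Lemma A.3 (Expansion of the Gap).** Let $\Delta=G-G^*$. Then $\operatorname{Gap}(G)\gtrsim\|\Delta\|^2$. If $\|\Delta\|$ is below a sufficiently small constant, then $\operatorname{Gap}(G)=\|\Delta\|_{\mathcal W_*}^2+O(\|\Delta\|^3)$.

*Proof.* The argument is in §C.2. □

### A.1 Proof of Theorem 4.1

**Behavior Gains.** Call a behavior gain *tame* if it has norm $O(1)$ and its closed-loop matrix $F$ satisfies $\|F^j\|\lesssim\rho^j$, where $\rho\ge1/2$ and $(1-\rho)^{-1}\lesssim1$. The gain $G^{\rm s}$ is tame by the definition of $\kappa$.

The behavior gain induced by any $G$ within a small constant distance of $G^*$ is also tame. For a real adversary, the Lyapunov inequality (A.1) persists with half its margin. For a hypothetical adversary, (2.1) at $\Lambda^*$ and $(K^*;0)$ gives
$$(A-BK^*)^\top P^*(A-BK^*)\preceq P^*-Q,$$
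and this inequality persists in the same way. These inequalities also show that the stationary covariance $\Gamma$ of $\zeta_t$ is $O(1)$-Lipschitz in $G$ near $G^*$.

For a tame gain, $\|\Gamma^{-1}\|\lesssim1$. Indeed, the state covariance is at least $\Psi$, and the action has conditional covariance $\Omega$.

**Coupling.** Consider a batch with a tame gain and an initial state of norm at most $T$. Draw $x_0^\circ$ independently from the stationary law, and drive a second trajectory with the same noises. Conditionally on the past, this copy satisfies the hypotheses of Lemma A.2, and
$$x_t-x_t^\circ=F^t(x_0-x_0^\circ).$$
On the event in part (b), the two played vectors differ by at most $T^{-3}$ for $t\ge\ell$, because $\ell\ge c_0\log T$. Thus (A.2) holds for the actual batch.

The final state of the batch is $O(\log T)$, with a constant independent of the initial state. If the initial state is $O(\log T)$, so is every played vector. In the restart warm-up, the $y_t$ are i.i.d. and Lemma A.2 applies directly.

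**Induction.** Let $\mathcal F_k$ contain the history before batch $k$, including the earlier stationary copies and the current state. Let $\mathcal G_k\in\mathcal F_k$ be the event that:

- part (b) held in all earlier batches, and
- all episode initial states, and all first played vectors of warm-up restarts, drawn so far are $O(\log T)$.

In batch $0$ we have $P_0=Q$. Neither $\widehat{\mathcal E}_0-\mathcal E_0$ nor $\widehat S$ depends on the block $\Lambda_{0,22}$. Hence Lemma A.2, applied at $\Lambda=M$, shows that $\Lambda_0-M$ and $\widehat{\mathcal E}_0-\mathcal E_0$ are $O(\epsilon_b)$ on $\mathcal G_1$.

Suppose that on $\mathcal G_k$ all earlier critic errors are $O(\epsilon_b)$. Lemma A.1 gives the claimed bound at $k$. In particular, $\Lambda_k$ and $G_k$ are bounded by a fixed constant. If $k\ge k_0$, then $r^k\le1/T$, so $G_k=G^*+O(\epsilon_b)$ and the behavior gain is tame.

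Lemma A.2 therefore applies to batch $k$. By (4.1), $\sqrt{\ell+w}\,\epsilon_b\le1$. So (A.2) gives $\widehat{\mathcal E}_k-\mathcal E_k=O(\epsilon_b)$, with a constant independent of $k$. This closes the induction.

A union bound and Gaussian tails give $\mathbb P(\mathcal G_N)\ge1-T^{-10}$. On $\mathcal G_N$, the safeguard is never triggered. □

### A.2 Proof of Theorem 4.2

**Derivative of the Equilibrium.** Define the linear maps
$$\mathcal A[X]=X-(\Phi_*\Theta)^\top X(\Phi_*\Theta),\qquad\mathcal H[X]=H^{-1}\big(\mathcal A^{-1}[X]\Phi_*\big)_a,$$
where the subscript $a$ selects the action rows. Since $(\Phi_*\Theta)^j=\Phi_*A_*^{j-1}\Theta$, the Neumann series for $\mathcal A^{-1}$ converges and has norm $O(1)$.

The pair $(\Lambda^*,G^*)$ solves
$$\Lambda=\mathcal B(\Phi_G^\top\Lambda\Phi_G),\qquad(\Lambda\Phi_G)_a=0.$$
By (2.1), the linearization of this system is
$$\mathcal A[d\Lambda]=\mathcal B'_{P^*}[d\vartheta],\qquad H\,dG=(d\Lambda\,\Phi_*)_a.$$
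The implicit function theorem gives a smooth local solution, which satisfies Assumption 2.1 by continuity.

This is the only solution with a stable gain. Indeed, for two solutions $(P,G)$ and $(P',G')$, evaluating $\Phi_{G'}^\top(\Lambda-\Lambda')\Phi_G$ in two ways gives $P-P'=A_{G'}^\top(P-P')A_G$. Stability then forces $P=P'$. Hence $G^*(\vartheta)$ is smooth and
$$\mathcal D=\mathcal H\circ\mathcal B'_{P^*}.\tag{A.3}$$

**Linearization of the Iterates.** Work on $\mathcal G_N$ with $k\ge k_0$. Both $\Delta_k=\Lambda_k-\Lambda^*$ and $G_k-G^*$ are $O(\epsilon_b)$. By (2.1),
$$P_k=P^*+\Phi_*^\top\Delta_k\Phi_*+O(\epsilon_b^2),\qquad\text{so}\qquad\mathcal E_k=-\mathcal A[\Delta_k]+O(\epsilon_b^2).$$
Let $\Xi_k,U_k$ be the variables of Lemma A.2 for the stationary copy of batch $k$. Put $\nu_k=\mathbf 1_{\mathcal G_k}(\mathcal B'_{P^*}[\Xi_k]+U_k)$. By (A.2), the two updates become
$$\alpha^{-1}(\Lambda_{k+1}-\Lambda_k)=-\mathcal A[\Delta_k]+\nu_k+O\big(\sqrt{\ell+w}\,\epsilon_b^2\big),$$
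$$\beta^{-1}I_\pm(G_{k+1}-G_k)=(\Delta_{k+1}\Phi_*)_a-H(G_k-G^*)+O(\epsilon_b^2).$$

Average both equations over $k_0\le k<N$, and write $\overline\nu$ for the average of the $\nu_k$. The left sides telescope to $O(\epsilon_b/(\alpha N))$. Replacing $\Delta_{k+1}$ by $\Delta_k$ changes the average by $O(\epsilon_b/N)$. Thus
$$\overline G-G^*=\mathcal H[\overline\nu]+O(\varrho),\qquad\varrho=\sqrt{\ell+w}\,\epsilon_b^2+\frac{\epsilon_b}{\alpha N}.\tag{A.4}$$

Off $\mathcal G_N$, the safeguard ensures $\|\overline G\|\le T$. Also $\mathbb E\|\overline\nu\|^4\lesssim1$ by (B.1) below. Since $\mathbb P(\mathcal G_N^c)\le T^{-10}$, the expansion (A.4) holds in $L^2$ as well.

We have $N^3\le T\le2N^3$, $\epsilon_b=N^{-1}\log^2T$ and $\alpha^{-1}\le k_0\le N^{1/4}$. Hence
$$\sqrt T\varrho\lesssim T^{-1/12}\log^4T.\tag{A.5}$$

**Covariance.** The $\nu_k$ are martingale differences. On $\mathcal G_k$, the stationary covariance of batch $k$ is $\Gamma_*+O(\epsilon_b)$. Lemma A.2(a) and (A.3) give
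$$\operatorname{Cov}(\mathcal H[\nu_k]\mid\mathcal F_k)=\frac{\mathbf 1_{\mathcal G_k}}{b'}\Big(\mathcal V(\Gamma_*)+O(\epsilon_b+1/w)\Big).$$
Moreover, $T/((N-k_0)b')=1+O(N^{-3/4})$. Summing over $k$ and applying the Cauchy–Schwarz inequality with (A.4) and (A.5) proves the first claim.

**Design.** On $\mathcal G_N$, every batch with $k\ge k_0$ has $\widehat\Gamma=\Gamma_*+O(\epsilon_b)$. The played vectors outside these averages number $O(k_0b+N(\ell+w))=O(TN^{-3/4})$, and each is $O(\log T)$. The event $\mathcal G_N^c$ contributes at most $T^2\cdot T^{-10}$ to the design. This proves the second claim. □

### A.3 Proof of Theorem 4.3

We follow the van Trees argument (Gill and Levit, 1995). Fix $\tau>0$. Choose a smooth prior density $\pi$ with finite Fisher information $\mathcal I_\pi$. Let it be supported in a small closed ball around $\vartheta_0$, inside $\mathcal O$, on which $\Gamma_T\preceq\Gamma+\tau I$ for all large $T$.

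The likelihood $p_\vartheta$ of the history depends on $\vartheta$ only through the Gaussian transition densities. Its score is the sum, over the transitions taken, of
$$\Big(\zeta_t\otimes\Psi^{-1}e_t,\ \ \tfrac12\Psi^{-1}(e_te_t^\top-\Psi)\Psi^{-1}\Big).$$
These terms are martingale differences with conditional covariance $\mathcal I(\zeta_t\zeta_t^\top)$. Under the joint law of $\vartheta\sim\pi$ and the data, $\sigma=\nabla_\vartheta\log(\pi p_\vartheta)$ therefore satisfies
$$\mathbb E\sigma\sigma^\top\preceq\mathcal I_\pi+T\,\mathbb E_\pi\mathcal I(\Gamma+\tau I).$$

Let $f=\mathcal W^{1/2}\operatorname{vec}(\widehat G_T-G^*(\vartheta))$. We may assume $\mathbb E\|f\|^2<\infty$. Integration by parts in $\vartheta$ gives $\mathbb Ef\sigma^\top=\mathcal W^{1/2}\overline{\mathcal D}$, where $\overline{\mathcal D}=\mathbb E_\pi\mathcal D$. Projecting $f$ onto the span of the coordinates of $\sigma$ in $L^2$ yields
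$$T\,\mathbb E\|f\|^2\ge\operatorname{Tr}\Big(\mathcal W\,\overline{\mathcal D}\big(\mathcal I_\pi/T+\mathbb E_\pi\mathcal I(\Gamma+\tau I)\big)^{-1}\overline{\mathcal D}^\top\Big).$$
The supremum over $\mathcal O$ dominates the Bayes risk on the left. Let $T\to\infty$, then shrink the ball to $\vartheta_0$, and finally let $\tau\to0$. □

### A.4 Proof of Corollary 4.4

On $\mathcal G_N$, Lemma A.3 gives $\operatorname{Gap}(\overline G)=(1+O(\epsilon_b))\|\overline G-G^*\|^2_{\mathcal W_*}$. The event $\mathcal G_N^c$ contributes $O(T^{-8})$ to the expectations of the truncated gap and of the quadratic loss. The limit now follows from Theorem 4.2.

For the lower bound, fix $\tau\in(0,1)$ and evaluate $\mathcal W_*$ at $\vartheta_0$. By both parts of Lemma A.3 and continuity, there is $h>0$ such that, for all $G$ and all $\vartheta$ near $\vartheta_0$,
$$\min\{\operatorname{Gap}(G),1\}\ge(1-\tau)\min\big\{\|G-G^*(\vartheta)\|^2_{\mathcal W_*},\,h^2\big\}.$$
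Project $\widehat G_T$, in the norm $\|\cdot\|_{\mathcal W_*}$, onto the ball of radius $h/2$ around $G^*(\vartheta_0)$. For $\vartheta$ near $\vartheta_0$, this ball contains $G^*(\vartheta)$. So the squared error of the projected output is at most the minimum on the right. Apply Theorem 4.3 to the projected output and let $\tau\to0$. □

## B Paired Temporal-Difference

This section proves Lemma A.2. We use two standard facts about Gaussian variables (Janson, 1997).

The first is hypercontractivity. A polynomial $f$ of degree at most four in jointly Gaussian variables satisfies
$$\|f\|_{L^p}\le(p-1)^2\|f\|_{L^2}\qquad(p\ge2).\tag{B.1}$$
Taking $p=20\log T$ shows that $|f|\lesssim\|f\|_{L^2}\log^2T$ outside an event of probability $T^{-20}$.

The second is the diagram formula. Take $j\ge2$ variables, each a product of two centered jointly Gaussian factors. Their joint cumulant is the sum, over all pairings of the $2j$ factors that join the variables in one cycle, of the product of the paired covariances.

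**Decomposition.** Let $\bar I=(I;0)$ and define
$$Y_t=y_t\zeta_t^\top\Gamma^{-1}-\bar I,\qquad\Upsilon=\begin{pmatrix}\mathcal E_{11}&\Theta_1^\top P\\P\Theta_1&P\end{pmatrix}.$$
Then $\mathbb EY_t=0$, $\langle Y_t\rangle=(\widehat\Gamma\Gamma^{-1}-I;\,\Xi_\Theta)$ and $\delta_{t,s}=y_t^\top\Upsilon y_s$. Consequently,
$$\Gamma^{-1}\langle\delta_{t,s}\zeta_t\zeta_s^\top\rangle\Gamma^{-1}=\mathcal E_{11}+\langle Y_t\rangle^\top\Upsilon\bar I+\bar I^\top\Upsilon\langle Y_s\rangle+\langle Y_t^\top\Upsilon Y_s\rangle.\tag{B.2}$$
Let $U_{11}$ be the symmetric part of the last term, minus its mean. Let the other blocks of $U$ be zero.

**Proof of (a).** The summands of $\Xi$ are martingale differences. The first component has covariance $\Gamma^{-1}\otimes\Psi$. The second has covariance form $X\mapsto2\operatorname{Tr}(\Psi X\Psi X)$. They are uncorrelated because the odd moments of $e_t$ vanish. Hence $\operatorname{Cov}(\Xi)=\mathcal I(\Gamma)^{-1}/b'$.

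The entries of $Y_t$ and of the summands of $\Xi$ are centered products of two linear functions of $y_t$. For such variables, the diagram formula gives three bounds.

- A covariance at times $t,s$ is $O(\rho^{2|t-s|})$.
- A third cumulant is $O(\rho^{|t-s|})$ for any two of its times $t,s$.
- The absolute value of a fourth cumulant, summed over two of its times with the other two fixed, is $O(1)$.

Every pair in the average has $t-s\ge\ell$. By the first two bounds, $\mathbb E\langle Y_t^\top\Upsilon Y_s\rangle$ and $\operatorname{Cov}(\Xi,U)$ are $O(\rho^\ell)$. By (4.1), both are at most $T^{-3}$.

For entries $f_t$ of $Y_t$ and $h_s$ of $Y_s$, we have
$$\begin{aligned}\operatorname{Cov}(f_th_s,f_{t'}h_{s'})={}&\operatorname{Cov}(f_t,f_{t'})\operatorname{Cov}(h_s,h_{s'})+\operatorname{Cov}(f_t,h_{s'})\operatorname{Cov}(h_s,f_{t'})\\&+\operatorname{cum}(f_t,h_s,f_{t'},h_{s'}).\end{aligned}$$
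For fixed $(t,s)$, the absolute values sum over $(t',s')$ to $O(1)$. The average has $b'w$ pairs, so its variance is $O(1/(b'w))$. Thus $\mathbb E\|U\|^2\lesssim1/(bw)$.

**Proof of (b).** The covariance bound shows that $\langle Y_t\rangle$ and $\Xi$ have $L^2$ norm $O(b^{-1/2})$.

The averages $\langle Y_t\rangle$ and $\langle Y_s\rangle$ give different weights to at most $2(\ell+w)$ indices, and each difference is at most $1/b'$. So $\langle Y_t\rangle-\langle Y_s\rangle$ has $L^2$ norm $O(\sqrt{\ell+w}/b)$.

By (B.1), Gaussian tails and a union bound, with probability at least $1-T^{-12}$,
$$\max_t\|y_t\|\lesssim\log T,\qquad\|\langle Y_t\rangle\|+\|\Xi\|+\|U\|\lesssim\epsilon_b,\qquad\|\langle Y_t\rangle-\langle Y_s\rangle\|\lesssim\sqrt{\ell+w}\,\epsilon_b^2.$$
On this event, $\widehat\Gamma^{-1}\Gamma=I+O(\epsilon_b)$ and
$$\bar I^\top\Upsilon\langle Y_t\rangle=\mathcal E_{11}(\widehat\Gamma\Gamma^{-1}-I)+\Theta_1^\top P\Xi_\Theta=\Theta_1^\top P\Xi_\Theta+O(\epsilon_b\|\mathcal E\|).$$
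Symmetrize (B.2), and multiply by $\widehat\Gamma^{-1}\Gamma$ on the left and by its transpose on the right. This gives
$$\widehat{\mathcal E}_{11}=\mathcal E_{11}+\Theta_1^\top P\Xi_\Theta+\Xi_\Theta^\top P\Theta_1+U_{11}+O\big(\epsilon_b\|\mathcal E\|+\sqrt{\ell+w}\,\epsilon_b^2\big).$$

For a hypothetical adversary, substituting $x_t'=\Theta_1\zeta_t+e_t$ also gives
$$\widehat{\mathcal E}_{21}=\mathcal E_{21}+C^\top P\Xi_\Theta\Gamma\widehat\Gamma^{-1}=\mathcal E_{21}+C^\top P\Xi_\Theta+O(\epsilon_b^2),$$
$$\widehat\Psi=\langle e_te_t^\top\rangle-\langle e_t\zeta_t^\top\rangle\widehat\Gamma^{-1}\langle\zeta_te_t^\top\rangle=\Psi+\Xi_\Psi+O(\epsilon_b^2).$$
The difference $\widehat{\mathcal E}_{22}-\mathcal E_{22}=S-\widehat S$ vanishes if $S$ is known. In RSRL it equals $(2\theta)^{-1}\Psi^{-1}\Xi_\Psi\Psi^{-1}+O(\epsilon_b^2)$. In each block, the term linear in $\Xi$ is the corresponding block of $\mathcal B'_P[\Xi]$. This proves (A.2).

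Finally, moving the data by $O(T^{-3})$ changes each average in (3.1)–(3.2) by $O(T^{-3}\log^3T)$. These averages and the required inverses are $O(1)$, so the change is absorbed in $O(\epsilon_b^2)$. □

## C Proof of Supporting Lemmas

### C.1 Proof of Lemma A.1

Let $\mathcal K$ be the convex set of symmetric matrices with $\|\Lambda\|\le c_1$, $\Lambda_{uu}\succeq\lambda I$ and $\Lambda_{vv}\preceq-\lambda I$. Choose a large constant $c_1$ and a small constant $\bar p$ such that
$$\mathcal B(X)+Z\in\mathcal K\quad\text{whenever }0\preceq X\preceq P^*+\bar pW,\ Z=Z^\top,\ \|Z\|\le\bar p.\tag{C.1}$$
On $\mathcal K$,
$$\operatorname{sym}(I_\pm\Lambda_{aa})=\operatorname{diag}(\Lambda_{uu},-\Lambda_{vv})\succeq\lambda I.\tag{C.2}$$
Hence $\|\Lambda_{aa}^{-1}\|\le1/\lambda$, and $g$ and $\operatorname{val}$ are $O(1)$-Lipschitz on $\mathcal K$. For $X$ as in (C.1), the minimax formula shows that $\mathcal R$ is monotone. Choosing $v=0$ shows that $\mathcal R(X)\succeq Q$.

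For $X\succ0$, define
$$D(X)=P^*X^{-1}P^*-P^*.$$
This map is matrix convex, because matrix inversion is. It also satisfies
$$D(X)-(P^*-X)=(P^*-X)X^{-1}(P^*-X)\succeq0.\tag{C.3}$$
The next lemma replaces the margin condition.

**Lemma C.1 (Contraction from Below and Above).**

(i) If $0\prec X\preceq P^*+\bar pW$, then $D(\mathcal R(X))\preceq A_*^\top D(X)A_*$.

(ii) If $\bar p$ is small enough and $0\le p\le\bar p$, then $\mathcal R(P^*+pW)\preceq P^*+(1-\lambda)pW$.

*Proof.* (i) Fix $x,y,u$, and put $z^*=\Phi_*y$ and $z=(x;u;-L^*y)$. The $v$-component of $z-z^*$ is zero, so $(z-z^*)^\top M(z-z^*)\ge0$. Since $\Lambda^*\Phi_*=(P^*;0)$,
$$z^\top Mz^*=x^\top P^*y-(\Theta z)^\top P^*A_*y,\qquad z^{*\top}Mz^*=y^\top(P^*-A_*^\top P^*A_*)y.$$
Therefore
$$\begin{aligned}z^\top\mathcal B(X)z&\ge2z^\top Mz^*-z^{*\top}Mz^*+(\Theta z)^\top X(\Theta z)\\&\ge2x^\top P^*y-y^\top P^*y-y^\top A_*^\top D(X)A_*y,\end{aligned}$$
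where the second step minimizes over the vector $\Theta z$. The last expression does not involve $u$, so it is a lower bound on $x^\top\mathcal R(X)x$. Taking $x=\mathcal R(X)^{-1}P^*y$ and rearranging proves (i).

(ii) Apply (2.1) with $G=G^*$ and $\Lambda=\mathcal B(P^*+pW)$. Since $g(\Lambda)=G^*+O(p)$,
$$\mathcal R(P^*+pW)=P^*+pA_*^\top WA_*+O(p^2).$$
Now use (A.1) and $W\succeq I$. □

We turn to Lemma A.1. Fix a small constant $\tau\le1$, and put $s_j=r^j+\epsilon$ and $\omega_j=\tau r^j+\epsilon\le s_j$. We use the following elementary fact, in which $q_j$ is either of these two sequences.

(∗) Suppose that $f_{j+1}\le(1-\gamma)f_j+\gamma cq_j/2$ with $\alpha\lambda\le\gamma\le1$. Then $f_j\le cq_j$ implies $f_{j+1}\le cq_{j+1}$.

It holds because $(1-\gamma/2)q_j\le rq_j\le q_{j+1}$.

When $\Lambda_j\in\mathcal K$, write the critic step as
$$\Lambda_{j+1}=(1-\alpha)\Lambda_j+\alpha\mathcal B(\operatorname{val}\Lambda_j)+\alpha\xi_j,$$
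and let $h_j=\|G_j-g(\Lambda_j)\|_{\rm F}$. By (2.1),
$$\|\xi_j\|\le\epsilon+O(h_j^2)\qquad(j<k).\tag{C.4}$$

We argue by induction on $n\le k$. The hypothesis is that $\Lambda_j\in\mathcal K$ and $\|\xi_j\|\le2\omega_j$ for all $j<n$. Define $X_0=0$, $Z_0=\Lambda_0-M$, and
$$X_{j+1}=(1-\alpha)X_j+\alpha\operatorname{val}\Lambda_j,\qquad Z_{j+1}=(1-\alpha)Z_j+\alpha\xi_j.$$
Since $\mathcal B$ is affine, $\Lambda_j=\mathcal B(X_j)+Z_j$ for $j\le n$. By (∗), $\|Z_j\|\le4\omega_j$.

**Upper Bound on the Critic.** Let $c_2$ be four times a Lipschitz constant of $\operatorname{val}$ on $\mathcal K$, and let $c_3=2c_2/\lambda$. Take $\tau$ and $\epsilon$ so small that $\max\{4,c_3\}\omega_0\le\bar p$ and $c_2\omega_0\le\lambda$. We claim that
$$0\preceq X_j\preceq P^*+c_3\omega_jW\qquad(j\le n).$$
This holds at $j=0$. If it holds at $j$, then (C.1) gives $\|\operatorname{val}\Lambda_j-\mathcal R(X_j)\|\le c_2\omega_j$. Monotonicity and Lemma C.1(ii) imply
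$$Q/2\preceq\operatorname{val}\Lambda_j\preceq P^*+(1-\lambda/2)c_3\omega_jW.$$
Thus $0\preceq X_{j+1}\preceq P^*+rc_3\omega_jW$, which proves the claim. In particular, $\Lambda_n\in\mathcal K$.

**Lower Bound on the Critic.** Let $j_1=\lceil1/\alpha\rceil$. For $j\le j_1$, we have $s_j\ge r^{j_1}\ge1/2$ and $P^*-X_j\preceq P^*$.

For $j_1\le j\le n$, the bound $\operatorname{val}\Lambda_i\succeq Q/2$ gives $X_j\succeq(1-(1-\alpha)^j)Q/2\succeq Q/4$. Let $d_j$ be the least nonnegative number with $D(X_j)\preceq d_jW$. Then $d_{j_1}\lesssim1\lesssim s_{j_1}$.

The map $D$ is convex, and it is $O(1)$-Lipschitz on $\{X\succeq Q/2\}$. Lemma C.1(i) therefore gives
$$D(X_{j+1})\preceq(1-\alpha)D(X_j)+\alpha A_*^\top D(X_j)A_*+O(\alpha\omega_j)I.$$
By (A.1), $d_{j+1}\le(1-2\alpha\lambda)d_j+O(\alpha s_j)$, and (∗) yields $d_j\lesssim s_j$. Combining this with (C.3), the upper bound and the bound on $Z_j$, we obtain
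$$\|\Lambda_j-\Lambda^*\|\lesssim s_j\qquad(j\le n).\tag{C.5}$$

**Tracking by the Actors.** Since $\Lambda^*=\mathcal B(\operatorname{val}\Lambda^*)$, (C.5) gives $\|\Lambda_{j+1}-\Lambda_j\|\lesssim\alpha s_j$ for $j<n$. The actor step can be written as
$$G_{j+1}-g(\Lambda_{j+1})=(I-\beta I_\pm\Lambda_{j+1,aa})\big(G_j-g(\Lambda_{j+1})\big).$$
By (C.2), the first factor has squared norm at most $1-2\beta\lambda+\beta^2c_1^2\le1-\beta\lambda$. Hence
$$h_{j+1}\le(1-\beta\lambda/2)h_j+O(\alpha s_j).$$
We have $h_0=0$, because $\Lambda_0$ is block diagonal and $G_0=0$. By (∗), $h_n\lesssim(\alpha/\beta)s_n$.

If $n<k$ and $\alpha/\beta$ is small enough, (C.4) now gives $\|\xi_n\|\le\epsilon+\tau s_n\le2\omega_n$. This closes the induction. At $n=k$, the lemma follows from (C.5), the bound on $h_k$, and the Lipschitz continuity of $g$. □

### C.2 Proof of Lemma A.3

Write $\Delta=(\Delta_K;\Delta_L)$. If the gap is finite, it is at least $J(K;L^*)-J(K^*;L)$. By (2.2), the bounds $H_{uu}\succeq I/\kappa$ and $H_{vv}\preceq-I/\kappa$, and $\Sigma_G\succeq\Psi$, this difference is $\gtrsim\|\Delta\|^2$.

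Now let $h=\|\Delta\|$ be small. Take any stable $G'=(K;L')$, and set
$$E=L'-L^*+H_{vv}^{-1}H_{vu}\Delta_K,\qquad f^2=\operatorname{Tr}(\Sigma_{G'}E^\top E),\qquad\sigma^2=\operatorname{Tr}\Sigma_{G'}.$$
Completing the square in (2.2) gives
$$J(G')-J(G^*)=\operatorname{Tr}(\Sigma_{G'}\Delta_K^\top H_1\Delta_K)+\operatorname{Tr}(\Sigma_{G'}E^\top H_{vv}E).\tag{C.6}$$

The stationary state under $G'$ satisfies
$$x_{t+1}=A_*x_t-(B,C)(G'-G^*)x_t+e_t.$$
The middle term has $L^2$ norm $O(h\sigma+f)$. Since $\sum_j\|A_*^j\|\lesssim1$, this state is within $O(h\sigma+f)$ in $L^2$ of the stationary state under $G^*$ driven by the same noise.

Thus $\sigma\lesssim1+h\sigma+f$, which gives $\sigma\lesssim1+f$ for small $h$. It follows that
$$\|\Sigma_{G'}-\Sigma_*\|\lesssim h+f+f^2.$$
Substituting in (C.6) and maximizing over $f\ge0$, we obtain
$$\begin{aligned}J(G')-J(G^*)&\le\operatorname{Tr}(\Sigma_*\Delta_K^\top H_1\Delta_K)+O\big(h^2(h+f+f^2)\big)-f^2/\kappa\\&\le\operatorname{Tr}(\Sigma_*\Delta_K^\top H_1\Delta_K)+O(h^3).\end{aligned}$$
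The choice $E=0$ is stable for small $h$, and by (C.6) it attains this bound up to $O(h^3)$.

Exchanging the roles of the players gives
$$J(G^*)-\inf_{K'}J(K';L)=\operatorname{Tr}(\Sigma_*\Delta_L^\top H_2\Delta_L)+O(h^3).$$
For small $h$, both $(K;L^*)$ and $(K^*;L)$ are stable. Adding the two expansions completes the proof. □
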